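\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{question}[theorem]{Question}
\newcommand{\CF}{\mathcal{CF}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\allowdisplaybreaks

\begin{document}

\title{Parametrizing Copositive Matrices by Analytic Homeomorphisms:\\ Ten Facets for $n=3$, No Polyhedron for $n\geq 6$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hong and Nance parametrized the cone of $3\times3$ copositive matrices by a rational map that is surjective and almost injective. We ask when the word ``almost'' can be dropped. First we build an explicit polynomial homeomorphism from a polyhedral cone with ten facets onto the closed $3\times3$ cone. Next we show that no polyhedron with fewer facets admits an analytic homeomorphism onto it. Finally we use an elliptic curve in the boundary of the $n\times n$ cone to show that, for $n\geq6$, no polyhedron admits an analytic homeomorphism onto that cone. The same holds for $n=5$ if the diagonal entries must be squares of analytic functions.
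\end{abstract}

\section{Introduction}

The Cholesky factorization writes every positive semi-definite matrix as a polynomial in parameters that satisfy only linear inequalities. On singular matrices the parameters can cease to be unique. This matters in optimization, since a linear objective is optimized on the boundary of the feasible set. We study whether such a loss of uniqueness can be avoided for copositive matrices.

\begin{definition}[Copositive Cone]
The cone $\CF_n$ consists of the real symmetric $n\times n$ matrices $A$ such that $x^\intercal Ax\geq0$ whenever $x\geq0$.
\end{definition}

Hong and Nance \cite{HN} constructed a rational surjection $\R^4_{\geq0}\times\Delta\to\CF_3$, where $\Delta\subset\R^3$ is the standard triangle. Their map is injective outside a set of measure zero, but some of its fibers are segments or triangles. Their parametrization of copositive univariate polynomials \cite{HN2} is also only almost injective. Diananda's decomposition \cite{Di} parametrizes $\CF_n$ for $n\leq4$ with redundant parameters, and the extreme rays are known for $n\leq6$ \cite{Hi,AHD}. Work on polynomial images, such as \cite{FGU}, does not require injectivity.

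General semialgebraic sets have piecewise bijective parametrizations \cite{GRS}. Compact ones have triangulations of class $C^1$ on closed simplices, by Ohmoto and Shiota \cite{OS}, and of class $C^p$ for each finite $p$, by Paw\l ucki \cite{Pa}. These results do not provide analytic formulas.

For $n=2$ there is a formula with no defect. As noted in \cite{HN}, the map
\[
(s_1,s_2,\lambda)\mapsto\begin{bmatrix}s_1^2&\lambda-s_1s_2\\ \lambda-s_1s_2&s_2^2\end{bmatrix}
\]
is a bijection from $\R^3_{\geq0}$ onto $\CF_2$. Its inverse is continuous. We take this map as our model. Throughout, polyhedra are closed and convex, and polytopes are bounded polyhedra. A map on a polyhedron is \emph{analytic} if it extends to a real analytic map on a neighborhood. This includes all rational maps whose denominators do not vanish on the polyhedron.

\begin{definition}[Exact Parametrization]
An \emph{exact parametrization} of $\CF_n$ is an analytic bijection from a polyhedron onto $\CF_n$ whose inverse is continuous. A matrix-valued map has \emph{square diagonal} if each diagonal entry is the square of an analytic function.
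\end{definition}

The parametrizations of $\CF_2$ and $\CF_3$ in \cite{HN} both have square diagonal.

\begin{problem}
For which $n$ does $\CF_n$ have an exact parametrization, and how few facets can its domain have?
\end{problem}

\noindent We will prove three things.
\begin{enumerate}
\item The cone $\CF_3$ has an explicit polynomial exact parametrization with square diagonal, whose domain has ten facets (Theorem \ref{thm:three}).
\item Every exact parametrization of $\CF_3$ needs at least ten facets (Theorem \ref{thm:ten}). In particular there is none on the domain of \cite{HN}, which has seven.
\item There is no exact parametrization for $n\geq6$, and none with square diagonal for $n=5$ (Theorem \ref{thm:none}). The obstruction is local, and it persists if finitely many overlapping polytopes are allowed (Theorem \ref{thm:local}).
\end{enumerate}
We do not settle $n=4$, or $n=5$ without the condition on the diagonal.

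\section{Shaping the Domain}

We first look at where injectivity is lost. In Sections 2--5 indices are taken modulo 3, and a formula written for particular indices also stands for its two cyclic shifts. The norm $\|\cdot\|$ is the $1$-norm.

In the angle coordinates used for copositive matrices in \cite{DDGH,Hi}, the final map of Hong and Nance takes the form
\begin{equation}\label{eq:layer}
a_{kk}=S_k^2,\qquad a_{23}+S_2S_3=(S_2S_3+\Lambda)(1-\cos\phi_1),
\end{equation}
where $S\in\R^3_{\geq0}$, $\Lambda\geq0$ and $\phi\in\pi\Delta$. We prove the properties of this formula that we need.

\begin{lemma}\label{lem:layer}
The matrix $A$ in \eqref{eq:layer} is copositive. It lies on $\partial\CF_3$ if any of $S_k,\Lambda,\phi_k$ vanishes. It determines $S$ and $\Lambda$, and these stay bounded when $A$ does.
\end{lemma}

\begin{proof}
The angles $\pi-\phi_k$ lie in $[0,\pi]$ and add up to $2\pi$. So there are three vectors in the plane with these consecutive angles and with lengths $S_k$. The matrix $A$ is their Gram matrix plus the non-negative off-diagonal entries $\Lambda(1-\cos\phi_k)$. Hence it is copositive.

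The vectors do not lie in an open half-plane, so they have a non-negative linear dependence. This puts $A$ on the boundary if $\Lambda=0$. If $S_k=0$ or $\phi_1=0$, then decreasing $a_{kk}$ or $a_{23}$, respectively, destroys copositivity.

The diagonal determines $S$. Suppose $(\Lambda,\phi)$ and $(\Lambda',\phi')$ give the same matrix, with $\Lambda<\Lambda'$. Then $\phi_k'\leq\phi_k$, with strict inequality whenever $\phi_k>0$. This is impossible because both triples add up to $\pi$. Finally, some angle is at least $\pi/3$, say $\phi_1$, and then $\Lambda\leq2(a_{23}+S_2S_3)$.
\end{proof}

So only the angles can be lost. If $S_1=\Lambda=0$ and $S_2S_3>0$, the matrix remembers $\phi_1$ alone. If $S_2=0$ as well, it remembers no angle. We therefore replace the fixed triangle by a polygon that shrinks to a segment or a point at exactly these places.

\begin{definition}[The Domain]
Let
\[
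Q=\{(p,q)\in\R^3_{\geq0}\times\R^3_{\geq0}: p_1+p_2+p_3=q_1+q_2+q_3\}.
\]
Write $h$ for the common sum, and put $\ell_k=p_k+q_k$. Let
\[
P_{10}=\{(p,q,\lambda)\in Q\times\R: 0\leq\lambda\leq\ell_k\text{ for }k=1,2,3\},\qquad s_k=\ell_k-\lambda.
\]
\end{definition}

The cone $P_{10}$ has dimension 6 and is cut out by the ten inequalities $p_k,q_k,s_k,\lambda\geq0$. Fixing $(s,\lambda)$ fixes $\ell$ and $h$, and leaves a polygon $Q_\ell\subset Q$ with at most six sides. It is a segment if exactly one $\ell_k$ vanishes, and a point if at least two do.

\section{Mapping a Hexagon into a Triangle}

We want to send the two sides $q_2=0$ and $p_3=0$ of $Q_\ell$ to the side $t_1=0$ of $\Delta$. Moreover, $t_1$ must have no pole along $\ell_1=0$, since the first angle survives there. We achieve this by averaging nine simpler maps.

For $\ell>0$ put $\alpha_k=p_k/\ell_k$ and $\beta_k=q_k/\ell_k$. Define
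\[
\tau^{31}=(\beta_2,0,\alpha_2),\qquad \tau^{32}=(1,0,0),\qquad
\tau^{33}=\left(\beta_2\frac{\ell_2+q_1}{\ell_1+\ell_2},\ \alpha_1\frac{\ell_1+p_2}{\ell_1+\ell_2},\ \beta_1\alpha_2\right).
\]
The other six $\tau^{jk}$ are obtained by shifting both the indices and the positions of the coordinates. The first two coordinates of $\tau^{33}$ add up to $\alpha_1+\beta_2-\alpha_1\beta_2=1-\beta_1\alpha_2$. Thus all nine points lie in $\Delta$, and so does their weighted average
\[
t=\frac1{h^2}\sum_{j,k}p_jq_k\,\tau^{jk}.
\]
Collecting the first coordinates gives
\begin{equation}\label{eq:t}
t_1=\frac{q_2p_3F}{h^2\ell_2\ell_3},\qquad F=XY+\kappa p_2Y+\kappa'q_3X,
\end{equation}
where
\[
X=\ell_2+q_1,\qquad Y=\ell_3+p_1,\qquad \kappa=\frac{\ell_2}{\ell_1+\ell_3},\qquad \kappa'=\frac{\ell_3}{\ell_1+\ell_2}.
\]

For bookkeeping we extend $t$ to all of $Q$, without asking for continuity. If $\ell_1=0$ and $\ell_2\ell_3>0$, then \eqref{eq:t} still defines $t_1$, which lies in $[0,1]$ by passage to the limit. There we set $t_2=1-t_1$ and $t_3=0$. At all points where at least two of the $\ell_k$ vanish we set $t=(1,0,0)$.

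\begin{lemma}\label{lem:hexagon}
For every $\ell\geq0$, the map $t:Q_\ell\to\Delta$ is injective.
\end{lemma}

\begin{proof}
Suppose $\ell_2\ell_3>0$. With $\ell$ fixed, all the variables are affine functions of $q_2$ and $p_3$. In particular $p_1$ and $-q_1$ each equal $q_2-p_3$ up to a constant. Differentiating, we get
\[
\frac{\partial(q_2F)}{\partial q_2}=(Y+\kappa'q_3)(p_2+q_1)+q_2(X-\kappa Y)+\kappa p_2(Y+q_2).
\]
On $Q_\ell$ we have $\kappa Y\leq\ell_2\leq X$, so this derivative is at least $\ell_3p_2$. The function $F$ is unchanged when we exchange $p$ with $q$ and $2$ with $3$. Hence also $\partial(p_3F)/\partial p_3\geq\ell_2q_3$.

Consider the segment between two distinct points of $Q_\ell$, and let $\delta$ be the change in $p$ along it. The entries of $\delta$ add up to zero. If $\delta_2\leq0\leq\delta_3$, the two bounds show that $t_1$ is non-decreasing on the segment. It is strictly increasing if in addition
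\begin{equation}\label{eq:strict}
(\delta_2<0\text{ and }p_3\not\equiv0)\qquad\text{or}\qquad(\delta_3>0\text{ and }q_2\not\equiv0).
\end{equation}
Up to shifting the indices and reversing the segment, there are three cases.
\begin{enumerate}
\item Some $\ell_k$ vanishes. Since $Q_\ell$ is not a point, we may assume $\ell_1=0$, $\ell_2\ell_3>0$ and $\delta_2<0<\delta_3$. Then $t_1$ increases.
\item We have $\ell>0$ and no $\delta_k$ vanishes. Again we may assume $\delta_2<0<\delta_3$, and $t_1$ increases.
\item We have $\ell>0$, $\delta_3=0$ and $\delta_2<0<\delta_1$. If $p_3>0$, then $t_1$ increases. Otherwise $q_3>0$, and the shifted form of \eqref{eq:strict} shows that $t_2$ increases.\qedhere
\end{enumerate}
\end{proof}

\section{Turning the Triangle into Angles}

The obvious choice $\phi=\pi t$ does not lead to polynomials. Instead we obtain the angles from the arguments of three complex polynomials. These depend on an auxiliary weight $w\in\Delta$, which will later cancel poles of $t$.

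Put $\varepsilon=\pi/216$ and $\omega=e^{i\varepsilon}$. For $(t,w)\in\Delta\times\Delta$ define
\begin{equation}\label{eq:eta}
\eta_3=w_3+w_1(1-t_2)\,\omega+w_1t_2\,\omega^{-2}+w_2(1-t_1)\,\omega^{-1}+w_2t_1\,\omega^2.
\end{equation}
This is a convex combination of $\omega^{-2},\dots,\omega^2$, so $|\eta_k-1|\leq2\varepsilon$. Using principal arguments, set
\[
\phi_1(t,w)=\frac\pi3+72(\arg\eta_3-\arg\eta_2).
\]
The number 72 is large enough to make $\phi$ a small perturbation of $\pi t$.

\begin{lemma}\label{lem:angles}
We have $\phi(t,w)\in\pi\Delta$, and $\phi_k=0$ whenever $t_k=0$. If $\phi(t,w)=\phi(t',w')$, then
\[
\|t-t'\|\leq\|w-w'\|\qquad\text{and}\qquad 72\,\Big|\log|\eta_k(t,w)|-\log|\eta_k(t',w')|\Big|\leq\tfrac13\|w-w'\|.
\]
\end{lemma}

\begin{proof}
Write $\eta_3=\sum_{j=-2}^2c_j\omega^j$ as in \eqref{eq:eta}, and put
\[
\theta_3=\frac\pi3\sum_j jc_j=\frac\pi3\big(w_1(1-3t_2)+w_2(3t_1-1)\big).
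\]
Using $\sum t_k=\sum w_k=1$, we find $\pi/3+\theta_3-\theta_2=\pi t_1$.

Differentiate along a tangent vector of $\Delta\times\Delta$ with $\|\dot t\|+\|\dot w\|=1$. Since $2|\dot t_k|\leq\|\dot t\|$, we have $\|\dot c\|\leq1$. Also $\sum\dot c_j=0$. The bounds $|\omega^j-1|\leq2\varepsilon$ and $|\omega^j-1-ij\varepsilon|\leq2\varepsilon^2$ therefore give
\[
|\dot\eta_3|\leq2\varepsilon,\qquad\Big|\dot\eta_3-i\varepsilon\sum_j j\dot c_j\Big|\leq2\varepsilon^2.
\]
Since $|\eta_3^{-1}-1|\leq4\varepsilon$, it follows that
\[
\big|72\,\dot\eta_3/\eta_3-i\dot\theta_3\big|\leq720\,\varepsilon^2<\tfrac16.
\]
Thus each function $72\log\eta_k-i\theta_k$ is $\frac16$-Lipschitz. Taking imaginary parts, we see that $\phi-\pi t$ is $1$-Lipschitz. If $\phi(t,w)=\phi(t',w')$, this gives $\pi\|t-t'\|\leq\|t-t'\|+\|w-w'\|$, which implies the first inequality. Taking real parts then gives the second.

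The $\phi_k$ clearly add up to $\pi$. If $t_1=0$, then
\[
\eta_2=w_2+w_3\omega+w_1(t_2\omega^{-1}+t_3\omega^2)=\omega\eta_3,
\]
so $\phi_1=0$. Any $t\in\Delta$ is at distance $2t_1$ from the side $t_1=0$. Hence $\phi_1\geq(\pi-2)t_1\geq0$.
\end{proof}

\section{Clearing Denominators to Parametrize $\CF_3$}

We now choose the weight. On $Q\setminus\{0\}$ put
\[
\mu_1=\ell_1(\ell_1+\ell_2)(\ell_1+\ell_3),\qquad u=\mu_1+\mu_2+\mu_3,\qquad w_k=\mu_k/u.
\]
This makes $\eta_k$ and $\phi_k$ functions on $Q\setminus\{0\}$. By \eqref{eq:t},
\[
N_1:=h^2\mu_2\mu_3t_1=q_2p_3(\ell_2+\ell_3)^2(\ell_1+\ell_2)(\ell_1+\ell_3)F
\]
is a polynomial. The identity also holds when $\ell_2\ell_3=0$, since both sides then vanish. Consequently $\xi_k:=h^2u\mu_k\eta_k$ is a complex polynomial of degree 8, namely
\[
\xi_3=h^2\mu_3(\mu_3+\omega\mu_1+\omega^{-1}\mu_2)+(\omega^2-\omega^{-1})N_1+(\omega^{-2}-\omega)N_2.
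\]
Define the real polynomials
\[
\rho_k=(\xi_k\overline{\xi_k})^{36},\qquad C_1=\operatorname{Re}\left(e^{i\pi/3}\,(\overline{\xi_2}\,\xi_3)^{72}\right).
\]
Then $C_1=\rho_2\rho_3\cos\phi_1$, and on $Q$ the polynomial $\rho_k$ vanishes exactly where $\ell_k$ does. Our map $\Phi$ sends $(p,q,\lambda)\in P_{10}$ to the symmetric matrix with entries
\begin{equation}\label{eq:Phi}
a_{kk}=(s_k\rho_k)^2,\qquad a_{23}=\lambda\rho_1\rho_2\rho_3-(s_2s_3+\lambda\rho_1)\,C_1.
\end{equation}
This is the matrix \eqref{eq:layer} with
\begin{equation}\label{eq:S}
S_k=s_k\rho_k,\qquad\Lambda=\lambda\rho_1\rho_2\rho_3.
\end{equation}

The factors $\rho_k$ remove the denominators, and we must check that they preserve injectivity. We do this by a monotonicity argument for logarithms, of the kind familiar from Birch's theorem in statistics.

\begin{lemma}\label{lem:monotone}
Suppose two points of $Q\setminus\{0\}$ have the same angles $\phi$, and their vectors $\ell,\ell'$ have the same support $I$. Then
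\[
\sum_{k\in I}(\ell'_k-\ell_k)(\log\rho'_k-\log\rho_k)\geq0.
\]
\end{lemma}

\begin{proof}
Put $z=\ell'-\ell$ and $\zeta=\sum z_k$. We move along the segment from $\ell$ to $\ell'$ in unit time, writing a dot for the derivative and $L=2h$ for the sum of the coordinates. Let $J$ be the integral of $1/L$ over this motion.

The inequalities $L^3/3\leq u\leq L^3$ hold coefficient by coefficient. Hence
\[
\frac1L\leq\frac{\partial_ju}{u}\leq\frac9L.
\]
It follows that $|\dot u/u-5\zeta/L|\leq4\|z\|/L$. Since the $\mu_k$ have non-negative coefficients, we also get $\|\partial_jw\|\leq2\partial_ju/u\leq18/L$, and so $\|w'-w\|\leq18\|z\|J$.

For $k\in I$ let $m_k=\log(h^2u\mu_k)$. Then
\begin{align*}
\sum_{k\in I}z_k\dot m_k&=\sum_{k\in I}\frac{z_k^2}{\ell_k}+\sum_{\substack{j<k\\ \{j,k\}\cap I\neq\emptyset}}\frac{(z_j+z_k)^2}{\ell_j+\ell_k}+\frac{2\zeta^2}L+\zeta\frac{\dot u}u\\
&\geq\frac{\|z\|^2+7\zeta^2-4|\zeta|\,\|z\|}{L}\ \geq\ \frac{3\|z\|^2}{7L},
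\end{align*}
where we applied the Cauchy--Schwarz inequality to the first sum and dropped the second. Now $\log\rho_k=72m_k+72\log|\eta_k|$. By Lemma \ref{lem:angles}, the values of the last term at our two points differ by at most $6\|z\|J$. So the sum in the statement is at least $(216/7-6)\|z\|^2J\geq0$.
\end{proof}

\begin{theorem}\label{thm:three}
The polynomial map $\Phi$ in \eqref{eq:Phi} is a homeomorphism from $P_{10}$ onto $\CF_3$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:layer}, the image lies in $\CF_3$. To prove injectivity, suppose that $(p,q,\lambda)$ and $(p',q',\lambda')$ give the same matrix. Then they have the same $S$ and $\Lambda$. By \eqref{eq:S}, $S_k=0$ exactly when $s_k=0$, and $\Lambda=0$ exactly when $\lambda=0$. So $(s,\lambda)$ and $(s',\lambda')$ have the same zero entries, and $\ell,\ell'$ have the same support $I$. If $I$ is empty, both points are the origin. Otherwise they have the same angles:
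\begin{enumerate}
\item If $|I|=3$, all three factors $S_jS_k+\Lambda$ are positive, and \eqref{eq:layer} determines $\phi$.
\item If $I=\{2,3\}$, then $S_2S_3>0$, so $\phi_1$ is determined. Our convention $t_3=0$ gives $\phi_3=0$.
\item If $|I|=1$, our convention gives $\phi=(\pi,0,0)$.
\end{enumerate}
We can therefore apply Lemma \ref{lem:monotone}. Substituting $\ell_k=s_k+\lambda$ and using \eqref{eq:S}, we obtain
\[
\sum_k(s_k'-s_k)(\log s_k'-\log s_k)+(\lambda'-\lambda)(\log\lambda'-\log\lambda)\leq0,
\]
with the terms of vanishing variables omitted. The logarithm is strictly increasing, so $s=s'$ and $\lambda=\lambda'$. Hence $\ell=\ell'$ and $w=w'$. Lemma \ref{lem:angles} now gives $t=t'$, and Lemma \ref{lem:hexagon} gives $(p,q)=(p',q')$.

Next, $|\xi_k|\geq\ell_k^8/8$ and $\ell_k\geq\max(s_k,\lambda)$. So a bound on $(S,\Lambda)$ gives a bound on $(s,\lambda)$, and thus on $(p,q)$. By Lemma \ref{lem:layer}, $\Phi$ is proper. It is therefore a homeomorphism onto a closed subset of $\CF_3$.

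For surjectivity, note that on a dense part of each facet of $P_{10}$ we have $\ell>0$, and one of $s_k,\lambda,t_k$ vanishes. Lemmas \ref{lem:layer} and \ref{lem:angles} then show that $\Phi(\partial P_{10})\subset\partial\CF_3$. The set $\Phi(\operatorname{int}P_{10})$ is open by invariance of domain. It thus equals $\Phi(P_{10})\cap\operatorname{int}\CF_3$, which is closed in $\operatorname{int}\CF_3$. By connectedness it is all of $\operatorname{int}\CF_3$, and taking closures finishes the proof.
\end{proof}

\section{Counting Facets}

Our domain has three more facets than that of Hong and Nance. We now show that all three are needed. In this section we write $s_k=\sqrt{a_{kk}}$ and consider the seven closed sets
\begin{gather*}
D_k=\{A\in\CF_3:a_{kk}=0\},\qquad E_{jk}=\{A\in\CF_3:a_{jk}=-s_js_k\}\quad(j<k),\\
T=\{A\text{ positive semi-definite}:Ax=0\text{ for some non-zero }x\geq0\}.
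\end{gather*}
We write $A_I$ for the principal submatrix with index set $I$.

\begin{lemma}\label{lem:classes}
Let $\Psi:P\to\CF_3$ be an exact parametrization. The facets of $P$ split into seven disjoint classes, whose unions are mapped onto the seven sets above.
\end{lemma}

\begin{proof}
By invariance of domain, $\dim P=6$ and $\Psi(\partial P)=\partial\CF_3$. A boundary matrix satisfies $x^\intercal Ax=0$ for some non-zero $x\geq0$. If $I$ is the support of $x$, then $x_I$ is a local minimizer of the form $A_I$. So $A_I$ is positive semi-definite and $A_Ix_I=0$.

Hence the product of the seven principal minors vanishes on $\partial\CF_3$. By analyticity, on the image of each facet some minor vanishes identically. Only one can do so, because two different minors are coprime and their common zero set has dimension at most 4. This defines the classes.

Let $W_I$ be the set of boundary matrices whose only vanishing principal minor is $\det A_I$. The facets in the class of $I$ cover $W_I$, and a dense part of each is mapped into $W_I$. So the image of the class is $\overline{W_I}$. By the first paragraph, $W_I$ lies in the corresponding set $D_k$, $E_{jk}$ or $T$. It remains to check that it is dense there.

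For $A\in D_1$, add small generic positive numbers to all entries other than $a_{11}$. For $A\in E_{23}$ with $s_2s_3>0$, do the same to the first row and column. If $A\in E_{23}$ has, say, $s_2=0$, then $A$ is $vv^\intercal$ with $v=(s_1,0,-s_3)$, plus non-negative entries in the first row and column. Replacing $v$ by $(s_1,\delta,-s_3-\delta)$ for small $\delta>0$ returns us to the previous case. For $A\in T$, a linear change of variables close to the identity makes the null vector positive. A small positive semi-definite perturbation then makes this vector span the kernel, and the result lies in $W_{\{1,2,3\}}$.
\end{proof}

\begin{theorem}\label{thm:ten}
The domain of every exact parametrization of $\CF_3$ has at least ten facets.
\end{theorem}

\begin{proof}
Call the image of a face of $P$ a \emph{cell}. An intersection of cells is a cell. Being homeomorphic to a convex set, a cell has the same local dimension at all its points.

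A matrix in $E_{12}\cap E_{13}$ has quadratic form
\[
(s_1x_1-s_2x_2-s_3x_3)^2+2(a_{23}-s_2s_3)x_2x_3.
\]
For $s_1>0$, this form is copositive exactly when $a_{23}\geq s_2s_3$. So the part of $E_{12}\cap E_{13}$ with $s_1>0$ has dimension 4. Near $\operatorname{diag}(0,1,1)$ we must have $s_1=0$, and there the dimension is 3. Thus $E_{12}\cap E_{13}$ is not a cell. By symmetry, at most one of the sets $E_{jk}$ is the image of a single facet.

Suppose that $P$ has at most nine facets. By Lemma \ref{lem:classes}, after permuting the indices, the sets $D_1,D_2,D_3,T,E_{23}$ come from one facet each, and $E_{12},E_{13}$ come from two facets each. Put
\[
K=D_2\cap T,\qquad R_2=\{vv^\intercal:v_2\geq0,\ v_1,v_3\leq0\}.
\]
Both sets have dimension 3. The set $K$ is a cell, and it consists of all positive semi-definite matrices with zero second row. A matrix in $T\cap E_{23}\cap E_{12}$ is the Gram matrix of three vectors. Either the second vector is zero, or the other two are non-positive multiples of it. Hence
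\[
T\cap E_{23}\cap E_{12}=K\cup R_2.
\]

The left side is a union of two cells $G$ and $G'$, each of dimension at most 3. A face contained in a union of two faces lies in one of them. So we may assume $K\subset G$, and then $G=K$ by dimension. Now $G'\cap K$ is a proper subcell of $G'$, which gives
\[
G'=\overline{G'\setminus K}=\overline{R_2\setminus K}=R_2.
\]
Thus $R_2$ is a cell. In the same way, $R_3=\{vv^\intercal:v_3\geq0,\ v_1,v_2\leq0\}$ is a cell. But $R_2\cap R_3$ is the part of $R_2$ where $s_1s_2=s_1s_3=0$. This is the union of a 2-dimensional cone and a ray that meet only at the origin. It is not a cell, a contradiction.
\end{proof}

\section{Finding an Elliptic Curve in the Boundary of $\CF_n$}

For $n=3$ the difficulty arose when a row of the matrix tended to zero. For larger $n$, the directions in which the row can do so along a given part of the boundary may form a curve of genus one. The next lemma says that an analytic map cannot shrink such a curve of directions to a point. It is a version of the classical fact that meromorphic maps from manifolds to curves of positive genus have no points of indeterminacy.

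\begin{lemma}\label{lem:limit}
Let $y$ be a holomorphic map from a neighborhood of $0\in\C^e$ to $\C^5$. Suppose that every limit of $[y(x_\nu)]\in\mathbb{P}^4(\C)$, for sequences $x_\nu\to0$ with $y(x_\nu)\neq0$, lies on a fixed smooth projective curve $\Gamma$ of genus one. Then there is at most one such limit.
\end{lemma}

\begin{proof}
Let $c,c'$ be two limits. The graph of $[y]$ is a difference of two complex analytic sets, and its closure contains $(0,c)$ and $(0,c')$. By complex curve selection there are holomorphic arcs $\gamma,\gamma'$ starting at $0$ along which $[y]$ tends to $c$ and $c'$. Put $Y(z,z')=y(\gamma(z)+\gamma'(z'))$.

We use elimination of indeterminacy on a surface: after finitely many point blow-ups over $0\in\C^2$, the map $[Y]$ becomes holomorphic near the fiber over $0$. This fiber is a point or a connected union of projective lines. The values on it are limits of $[y]$, so they lie on $\Gamma$. Every holomorphic map $\mathbb{P}^1\to\Gamma$ is constant, so only one value is taken on the fiber. The two coordinate axes lift to arcs that meet the fiber, and hence $c=c'$.
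\end{proof}

Now let $n\geq5$, and write
\[
A=\begin{bmatrix}a&-y^\intercal\\-y&B\end{bmatrix},
\]
with $y$ and $B$ indexed by $2,\dots,n$. For $n=6$ our base point is
\[
A_*=\begin{bmatrix}
0&0&0&0&0&0\\
0&1&0&1/2&2&2\\
0&0&1&0&2&2\\
0&1/2&0&1&0&2\\
0&2&2&0&1&2\\
0&2&2&2&2&1
\end{bmatrix}.
\]
For $n=5$ we delete the last row and column. For $n>6$ we append rows and columns with 1 on the diagonal and 2 elsewhere. Let $B_*$ be the lower right block of $A_*$.

Let $U$ be the open set of matrices for which $B$ is close to $B_*$, the vector $(y_2,\dots,y_6)$ is a positive multiple of a vector close to
\[
y_*=(2,1,1,2,\sqrt5),
\]
and $y_j<0$ for $j>6$. Write $f_I=y_I^\intercal B_I^{-1}y_I$, abbreviating $\{2,3\}$ to $23$ and so on. Define
\[
g_1=a-f_{23},\qquad g_2=\begin{bmatrix}b_{42}&b_{43}\end{bmatrix}B_{23}^{-1}y_{23}-y_4,\qquad g_3=a-f_{45},\qquad g_4=a-f_6.
\]
For $n=5$ we omit $y_6$ and $g_4$ and put $r=3$. Otherwise we put $r=4$. Let $d=n(n+1)/2$, and for $0\leq k\leq r$ let
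\[
M_k=\{A\in U:g_1=\dots=g_k=0\},\qquad Z_k=M_k\cap\CF_n.
\]

\begin{lemma}\label{lem:corner}
If the neighborhoods defining $U$ are small enough, then $g_1,\dots,g_r$ have independent differentials on $U$, and $g_1\geq0$ on $Z_0$. Moreover, for $k\geq1$,
\[
Z_k=\{A\in M_k:g_{k+1},\dots,g_r\geq0\}.
\]
\end{lemma}

\begin{proof}
The Jacobian with respect to the first $r$ of the variables $a,y_4,y_5,y_6$ is triangular with non-zero diagonal. This proves independence.

Like $B_*$, the form $B$ is positive on all non-zero $x\geq0$. So $2y^\intercal x-x^\intercal Bx$ attains a maximum over $x\geq0$, and $A$ is copositive exactly when $a$ is at least this maximum. If a maximizer has support $I$, then $B_I$ is positive semi-definite, and so it has no entry close to 2. Hence $I$ is contained in $\{2,3,4\}$, in $\{4,5\}$, or in some $\{j\}$ with $j\geq6$.

On each of these index sets the function is strictly concave. On $\{4,5\}$ and $\{6\}$ its unconstrained maximizer is positive, and the values are $f_{45}$ and $f_6$. On $\{j\}$ with $j>6$ the maximum is 0.

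Consider $\{2,3,4\}$. If $g_2\geq0$, the point $(B_{23}^{-1}y_{23},0)$ satisfies the first-order conditions, and the maximum is $f_{23}$. If $g_2<0$, put $\sigma=\det B_{234}/\det B_{23}>0$. The unconstrained maximizer has $x_4=-g_2/\sigma>0$. It also has $x_2,x_3>0$, since it equals $(2,1,0)$ at $(B_*,y_*)$. The maximum is then $f_{23}+g_2^2/\sigma$. Therefore $A\in U$ is copositive exactly when
\[
g_1\geq\min(g_2,0)^2/\sigma\qquad\text{and}\qquad g_3,\dots,g_r\geq0.
\]
The remaining claims follow.
\end{proof}

For fixed $B$, the homogeneous equations
\begin{equation}\label{eq:curve}
g_2=0,\qquad f_{23}=f_{45}=f_6
\end{equation}
define a set $\Gamma(B)\subset\mathbb{P}^4(\C)$, with coordinates $y_2,\dots,y_6$. When $n=5$, we treat $y_6$ here as an extra variable and put $f_6=y_6^2$. At $B_*$ we can eliminate $y_4=y_2/2$, and we are left with
\[
y_2^2+y_3^2=y_6^2,\qquad\tfrac14y_2^2+y_5^2=y_6^2.
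\]
These are the relations among the Jacobi elliptic functions of modulus $1/2$. The pencil spanned by the two quadrics has determinant $-\alpha\beta(\alpha+\beta)(\alpha+\beta/4)$, which has four distinct roots. So $\Gamma(B_*)$ is a smooth intersection of two quadrics in $\mathbb{P}^3$, that is, a curve of genus one. It passes through the real point $[y_*]$.

For $B$ near $B_*$, the curve $\Gamma(B)$ is still smooth of genus one. By the implicit function theorem it has infinitely many real points near $[y_*]$. Let $\Omega$ be a sufficiently small neighborhood of $A_*$ in the linear space
\[
\{A:a_{1j}=0\text{ for }1\leq j\leq\min(n,6)\}.
\]
All matrices in $\Omega$ are copositive.

\begin{theorem}\label{thm:local}
Let $n\geq5$, and let $\Psi_j:P_j\to\CF_n$ be finitely many injective analytic maps on polytopes. If $n=5$, assume that they have square diagonal. Then the union of their images contains no neighborhood in $\CF_n$ of any $A_0\in\Omega$.
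\end{theorem}

\begin{proof}
Suppose the images cover $V\cap\CF_n$, where $V$ is an open neighborhood of $A_0$. Replace $U$ by $U\cap V$. Multiplying the $g_k$ by principal minors of $B$ that are positive near $B_*$, we may regard them as polynomials. Say that a face of some $P_j$ has \emph{level} $k$ if it has dimension $d-k$ and $g_1,\dots,g_k$ vanish on its image. We claim that the images of the faces of level $k$ cover $Z_k$. Since their union is compact, it is enough to cover a dense subset of $Z_k$.

By injectivity, no $P_j$ has dimension greater than $d$. Those of smaller dimension have images of measure zero, and $\CF_n$ is the closure of its interior. This proves the claim for $k=0$.

Assume the claim for some $k<r$, and let $A\in Z_{k+1}$. Then $A=\Psi_j(x)$ with $x$ in a face $G$ of level $k$. A neighborhood of $x$ in $G$ is mapped injectively into $Z_k$, which lies in the manifold $M_k$ of dimension $d-k$. By Lemma \ref{lem:corner}, $A$ is not an interior point of $Z_k$ in $M_k$. Invariance of domain then shows that $x$ lies in a facet of $G$.

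If the analytic function $g_{k+1}\circ\Psi_j$ does not vanish identically on this facet, its zeros there have measure zero. So the image of the facet meets $Z_{k+1}$ in a set of $(d-k-1)$-dimensional Hausdorff measure zero. By Lemma \ref{lem:corner}, every non-empty open subset of $Z_{k+1}$ has positive measure. Hence the faces of level $k+1$ cover a dense subset of $Z_{k+1}$, and the claim follows.

Let $B_0$ be the lower right block of $A_0$. Take a real point $[z]\in\Gamma(B_0)$ with $z$ near $y_*$. For $\delta>0$, change the first row and column of $A_0$ by setting
\[
a=\delta^2f_{23}(z),\qquad y_k=\delta z_k\quad\text{for }2\leq k\leq\min(n,6).
\]
The resulting matrix $A(z,\delta)$ lies in $Z_r$ for small $\delta$, and it tends to $A_0$ as $\delta\to0$. There are infinitely many points $[z]$ and only finitely many faces. So there are a face $G\subset P_j$ of level $r$ and two distinct points $[z],[z']$ such that $\Psi_j(G)$ contains sequences $A(z,\delta_\nu)$ and $A(z',\delta_\nu')$ tending to $A_0$. As $G$ is compact and $\Psi_j$ is injective, both sequences of preimages converge to the same point $x_0\in G$.

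Extend the entries of $\Psi_j$ holomorphically to a neighborhood of $x_0$ in the complexified affine hull of $G$. If $n=5$, let $y_6$ be an analytic function with $y_6^2=a$, which exists by assumption. The equations \eqref{eq:curve} hold on $G$ near $x_0$, and so they hold on the complex neighborhood. They are homogeneous in $y$, and $B$ tends to $B_0$ at $x_0$. Thus every limit of $[y_2:\dots:y_6]$ at $x_0$ lies on $\Gamma(B_0)$.

Our two sequences give the limits $[z]$ and $[z']$. For $n=5$ this holds after passing to subsequences and possibly changing the sign of the last coordinate. In either case the two limits are distinct, since all coordinates of $z$ and $z'$ are positive. This contradicts Lemma \ref{lem:limit}.
\end{proof}

In particular, $\CF_6$ has no locally finite triangulation that is analytic on each closed simplex. So the triangulation theorems of \cite{OS,Pa} do not extend to the analytic class, a case listed among the open questions in \cite{OS}. For a single map we obtain the following statement, which also locates the failure of injectivity.

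\begin{theorem}\label{thm:none}
Let $n\geq5$, and let $\Psi:P\to\CF_n$ be a proper analytic surjection from a polyhedron, with square diagonal if $n=5$. Then the closure of the set of matrices with more than one preimage contains $\Omega$, which has codimension at most 6. In particular, $\CF_n$ has no exact parametrization for $n\geq6$, and $\CF_5$ has none with square diagonal.
\end{theorem}

\begin{proof}
Otherwise some $A_0\in\Omega$ has a neighborhood $V$ in $\CF_n$ over which $\Psi$ is injective. Let $P_1$ be the intersection of $P$ with a closed cube centered at the preimage of $A_0$, small enough that $\Psi(P_1)\subset V$. Since $\Psi$ is proper, the image of $\overline{P\setminus P_1}$ is closed, and it does not contain $A_0$. By surjectivity, $\Psi(P_1)$ is a neighborhood of $A_0$ in $\CF_n$. This contradicts Theorem \ref{thm:local}. The last statement follows because homeomorphisms are proper.
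\end{proof}

\section{Conclusion}

For $3\times3$ matrices, the almost bijective rational map of Hong and Nance can be replaced by a polynomial homeomorphism, at the cost of exactly three more facets. Our map has degree at most 1729, and we have not tried to lower this. From $n=6$ onward, every proper analytic surjection from a polyhedron onto $\CF_n$ fails to be injective, so almost injectivity is the natural goal there. Our negative results rely on compactness or properness, and they say nothing about analytic bijections with discontinuous inverse. Two cases remain between the construction and the obstruction.

\begin{question}
Does $\CF_4$ have an exact parametrization? Does $\CF_5$ have one if the diagonal entries need not be squares?
\end{question}

\end{document}
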